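# Gradual evolution towards reactive Nash equilibria in repeated additive games

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask which reactive Nash equilibria of a repeated additive game can be approached by small mutations. Lesigang, Hilbe and Glynatsi classified these equilibria by the set $S$ of actions used in self-play. We show that under standard (isotropic) adaptive dynamics, it also matters which responses a strategy never gives. Consider a game without payoff ties, and the strategies with a fixed pattern of zero entries for which self-play forgets its first round. Suppose a positive measure of them converges to equilibria with the same pattern, at a distance that is integrable in time. Then at least $|S|-2$ responses within $S$ have probability zero. This bound is attained for every $|S|\ge 2$. The condition on the speed cannot be dropped: in an open set of three-action donation games, an open set of strategies converges to fully mixed equalizers at rate exactly $1/t$. We also show that fully mixed trajectories $P(t)$ conserve the matrix $(I-P)^T(I-P)$, which extends the circular orbits of Nowak and Sigmund to any number of actions.

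**keywords:** iterated game, reactive strategies, additive games, adaptive dynamics, equalizers

## 1 Introduction

Repeated games explain how reciprocity can sustain cooperation among self-interested players [1]. They also have many equilibria, even when players only react to the opponent's last move. A central question is therefore which of these equilibria a population can find.

For additive games, Lesigang, Hilbe and Glynatsi [2] recently described all symmetric Nash equilibria among the reactive strategies. There is one class of *$S$-supporting equilibria* for each non-empty set $S$ of actions. Its members use the actions in $S$ against themselves and make the opponent indifferent between them. When $S$ is the whole action set, they are the equalizers [3]. The same authors simulate a three-action game in which mutants are drawn from the entire strategy space. They explain the abundance of each class by its size and its resistance to invasion.

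A different standard model, *adaptive dynamics*, assumes that mutants are close to the resident [4, 5]. For reactive strategies with two actions, Nowak and Sigmund [4] found that the orbits are arcs of circles around Tit-for-Tat. In the donation game, a segment of equalizers attracts an open set of these orbits. Later work treats memory-one strategies [6], longer memory [7], and populations of gradient learners [8]. For memory-one strategies in the alternating game, Balabanova *et al.* [9] found two invariants that do not depend on the payoffs.

Yet these analyses of repeated games concern two actions, where indifference is a single equation. Stewart *et al.* [10] allow many actions, but study invasion by arbitrary mutants. To approach an $S$-supporting equilibrium gradually, selection has to solve $|S|-1$ equations at once.

In this paper we show that it can only do so quickly if enough responses are absent. All responses that randomise over the same actions change in the same direction, so together they correct only one equation. For generic games and a fixed regular pattern of zeros, fast convergence from a set of positive measure therefore requires $|S|-2$ zeros within $S$. We show that both the number of zeros and the notion of speed are sharp. We also determine, locally, all smooth quantities that fully mixed trajectories conserve in every additive game.

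## 2 Model

### 2.1 Game setup

Two players repeatedly choose from a set $A$ of $m$ actions, without discounting. The game is *additive*: playing $a$ against $a'$ pays $b_{a'}-c_a$, where $b,c\in\mathbb R^A$ list benefits and costs. It is *generic* if these $m^2$ payoffs are pairwise distinct.

A *reactive strategy* is a stochastic matrix $P$. Its row $p_a$ is the distribution of the response to the opponent's action $a$. We call $P$ *regular* if it has exactly one closed communicating class $S$, and this class is aperiodic. This is an open condition. A regular strategy has a unique stationary distribution $\mu$, whose support is $S$.

The *pattern* of $P$ is the family $F=(F_a)_{a\in A}$ of supports $F_a=\operatorname{supp}p_a$. The strategies with pattern $F$ form a relatively open face $X_F$ of the strategy space. Regularity and the set $S$ only depend on $F$. A strategy is *fully mixed on $S$* if $F_a=S$ for all $a\in S$, and *fully mixed* if all its entries are positive.

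Vectors are columns and $|\cdot|$ is the Euclidean norm. For $B\subseteq A$, let $\Pi_B$ be the orthogonal projection onto the vectors that are supported on $B$ and sum to zero. We write $\Pi=\Pi_A$ and $V=\mathbf 1^\perp$.

### 2.2 Calculation of payoffs

Against $P$, always playing $a$ yields the $a$-th entry of
$$u=Pb-c .$$
By [2, Theorem 3.1], a regular strategy is a Nash equilibrium if and only if $u$ is constant on $S$ and no larger outside $S$.

Let $P$ be regular and let $Q$ be close to $P$. Every two rounds, the action distribution of the $Q$-player is multiplied by $PQ$. It converges to the distribution $\nu$ with $\nu^T=\nu^TPQ$, so the long-term payoff is $\pi(Q,P)=\nu^Tu$. In particular, $\pi(P,P)=\mu^Tu$.

Let $h=h(P)$ solve
$$(I-P^2)h=u-\pi(P,P)\mathbf 1 .$$
This determines $h$ up to an additive constant. Put $Q=P+\varepsilon D$ and let $\nu'$ be the derivative of $\nu$ at $\varepsilon=0$. Then $\nu'^T(I-P^2)=\mu^TD$ and $\nu'^T\mathbf 1=0$. Hence
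$$\frac{d}{d\varepsilon}\,\pi(P+\varepsilon D,P)\Big|_{\varepsilon=0}=\mu^TDh. \tag{1}$$
This is an instance of the usual perturbation formula for Markov chains [11].

### 2.3 Adaptive dynamics

Under adaptive dynamics, the resident follows the Euclidean gradient of the mutant's payoff. By (1), on a regular face $X_F$ this reads
$$\dot p_a=\mu_a\,\Pi_{F_a}h\qquad(a\in A). \tag{2}$$
For fully mixed strategies and $h\in V$, it simplifies to $\dot P=\mu h^T$.

We also consider the *free dynamics*, in which zeros may appear and disappear. Here $\dot p_a$ is the projection of $\mu_ah$ onto the tangent cone of the simplex at $p_a$. This projection equals $\mu_a\Pi_Bh$ for some $B\supseteq\operatorname{supp}p_a$. Among regular strategies, solutions exist locally, are unique, and are Lipschitz in the initial strategy [12]. A free trajectory obeys (2) while it stays in one face.

A trajectory *converges fast* to $P^*$ if $P(t)\to P^*$ and
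$$\int_0^\infty|P(t)-P^*|\,dt<\infty .$$
This includes exponential convergence and every rate $t^{-1-\varepsilon}$. A regular face $X_F$ is *attracting* if the initial strategies that converge fast under (2) to a Nash equilibrium in $X_F$ have positive Lebesgue measure in $X_F$.

Under (2), rows outside $S$ do not move. The block $S\times S$ follows the dynamics of the game restricted to $S$. When analysing (2), we may thus assume $S=A$. After subtracting means, we may also assume $b,c,h\in V$. We then use the notation
$$R=\Pi P|_V,\qquad Z=(I-R^2)^{-1},\qquad x=\Pi\mu,\qquad \xi=Zx,\qquad \lambda=b^T\xi .$$
The operator $R$ represents $P$ modulo constant vectors, so its eigenvalues lie inside the unit disc. In this notation,
$$h=Z\Pi u=Z(Rb-c). \tag{3}$$

## 3 Results

### 3.1 Attracting equilibria need missing responses

Our main result is the following theorem.

**Theorem 3.1.**

1. *Let the game be generic, and let $X_F$ be an attracting regular face with closed class $S$. Then the supports $F_a$ with $a\in S$ and $|F_a|\ge2$ include at least $|S|-1$ different sets. In particular, $p_a(a')=0$ for at least $|S|-2$ pairs $(a,a')\in S\times S$.*

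2. *Let $A=\{1,\dots,m\}$ with $m\ge2$ and $b_1<\dots<b_m$. Suppose that $b_a$ exceeds the mean benefit for every $a\geq3$. Let $F$ be the pattern whose only zeros are the $m-2$ entries $p_a(a)$ with $a\ge3$, so that $S=A$. Then $X_F$ is attracting for all sufficiently small $c$. Moreover, under the free dynamics, a non-empty open set of fully mixed strategies converges exponentially to equalizers in $X_F$.*

The games in the second part include generic donation games, so the bound $|S|-2$ is optimal. Equilibria with one or two actions need no missing response, and each further action requires one more.

This ordering differs from the ordering by size. With three actions, the equalizers have up to four degrees of freedom and the two-action classes have up to three [2]. Nevertheless, it is the fully mixed equalizers that the theorem excludes.

*Proof.* The argument has three steps. The lemmas are proved in the **Appendix**. We assume $S=A$ and let $E=\{P\in X_F:h(P)=0\}$ be the set of equilibria in the face.

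**Step 1.** We compare the number of equilibrium conditions with the number of directions that selection corrects to first order.

**Lemma 3.2.** *At a point of $E$, the non-zero eigenvalues of the linearisation of (2) are, with multiplicity, those of*
$$J:V\to V,\qquad J\eta=Z\,\Pi\big(\mu_a\,b^T\Pi_{F_a}\eta\big)_{a\in A}. \tag{4}$$
*If the game is generic and $E$ is non-empty, then $h$ is a submersion along $E$, and $E$ has codimension $m-1$.*

Let $k$ be the number of different supports $F_a$ with at least two elements. The vector $J\eta$ depends on $\eta$ only through $k$ linear forms. Hence there are at most $k$ non-zero eigenvalues.

**Step 2.** Nonlinear terms cannot make up for the missing eigenvalues if convergence is fast.

**Lemma 3.3.** *Let $E$ be a submanifold of codimension $n$ that consists of rest points of a smooth vector field. Suppose that at each point of $E$, fewer than $n$ eigenvalues have negative real part. Then almost no initial point converges fast to a point of $E$.*

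If $k<m-1$, the two lemmas show that $X_F$ is not attracting. At most one of the different supports equals $S$, so an attracting face has at least $m-2$ rows containing a zero. This proves the first part.

**Step 3.** For the second part, we let two actions be common and all others rare. This separates the eigenvalues of $J$ and makes their signs computable.

**Lemma 3.4.** *In the setting of the second part, there is an equalizer $P^*\in X_F$ at which $h$ is a submersion and $J$ has a simple real eigenvalue $\sigma<0$ with two properties. All other eigenvalues have smaller real part, and $\sigma$ has an eigenvector $\psi$ with $\psi_a<0$ for all $a\ge3$.*

On $X_F$ we have $\dot h=J(P)h$, where $J(P)$ is continuous and $J(P^*)=J$. Write $h=s\psi+h'$, with $h'$ in the complementary invariant subspace of $J$. Choose an inner product on that subspace such that $\langle h',Jh'\rangle\le\sigma'\|h'\|^2$ for some $\sigma'<\sigma$. Take $\tau>0$ so small that $h_a<0$ for all $a\ge3$ on the cone
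$$\mathcal C=\{s>0,\ \|h'\|<\tau s\}.$$
For $P$ near $P^*$, the function $\|h'\|-\tau s$ strictly decreases at non-zero boundary points of $\mathcal C$, and $2\sigma s\le\dot s\le\sigma s/2$ inside $\mathcal C$. Also, $|\dot P|=O(|h|)$.

Thus a trajectory that starts close enough to $P^*$ with $h\in\mathcal C$ stays near $P^*$, keeps $h\in\mathcal C$, and converges exponentially to an equalizer in $X_F$. These starting points form a non-empty relatively open set $O\subseteq X_F$.

Along these trajectories $h_a<0$ for $a\geq3$, so selection keeps $p_a(a)$ at zero. They therefore also solve the free dynamics. Finally, fix $P_1\in O$. Near $P_1$, the free dynamics decreases each positive entry $p_a(a)$ with $a\ge3$ at a rate bounded away from zero. Every strategy close enough to $P_1$ therefore enters $O$ after a short time. This includes an open set of fully mixed strategies. ∎

### 3.2 Equilibria without missing responses

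For strategies that are fully mixed on $S$, Equation (4) becomes $J=\xi b^T$. The only eigenvalue that can be non-zero is $\lambda$. We call such an equilibrium *critical* if $\lambda=0$.

In a generic game, the critical equilibria form a hypersurface in $E$, possibly empty. Indeed, adding $\mathbf 1d^T$ to $P$, with $d\in V$, preserves $R$ and $\Pi u$ and shifts $x$ by $(I-R)^{-T}d$. It therefore changes $\lambda$ by a non-zero linear function of $d$.

For $|S|=2$, the equilibria with $\lambda<0$ form the classical attracting segment. With more actions, this mechanism fails at every speed.

**Proposition 3.5.** *Let the game be generic, and let $X_F$ be a regular face that is fully mixed on $S$, with $|S|\ge3$. Then almost no initial strategy in $X_F$ converges under (2) to a non-critical equilibrium in $X_F$.*

When $\lambda<0$, selection quickly removes one component of $h$. The remaining $|S|-2$ components make the population drift along the equilibria. A smaller remainder slows the drift, but does not shorten it. The proof is in the Appendix.

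So far, the negative results measure initial strategies within a face. The next statement, also proved in the Appendix, uses the whole strategy space.

**Corollary 3.6.** *Let the game be generic, and let $P^*$ be a regular equilibrium that is fully mixed on $S$, with $|S|\ge3$. Suppose $u_a<\pi(P^*,P^*)$ for all $a\notin S$. Then $P^*$ has a compact neighbourhood $U$ in the whole strategy space such that almost no free trajectory stays in $U$ and converges fast.*

### 3.3 Conserved quantities

The fact that all rows move in the same direction also has a global consequence.

**Theorem 3.7.** *Along every fully mixed trajectory, the matrix*
$$\Gamma=(I-P)^T(I-P)$$
*is constant. It contains $m(m-1)/2$ functionally independent quantities, which is half the dimension of the strategy space. Every smooth function of fully mixed strategies that is conserved in all additive games is locally a function of $\Gamma$.*

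Here $I$ is Tit-for-Tat. The columns of $I-P$ keep their lengths and angles, so evolution rotates them as a rigid body. For $m=2$, with cooperation probabilities $p$ and $q$, we recover the invariant $(1-p)^2+q^2$ of [4]. Similar quadratic conservation laws are known for gradient descent in neural networks [13].

*Proof.* Since $\dot P=\mu h^T$ and $(I-P)^T\mu=0$, we have $(I-P)^T\dot P=0$. Hence $\dot\Gamma=0$.

The restriction $L=(I-P)|_V$ is injective, and it provides affine coordinates on the strategy space. At an injective $L$, the map $L\mapsto L^TL$ is a submersion to the symmetric forms on $V$. Thus $\Gamma$ has rank $m(m-1)/2$ as a map, and its level sets have that same dimension.

By (3), $h(P)$ takes every value in $V$ as $c$ varies. A function conserved in all games is therefore annihilated by the vector fields $Y_\eta=\mu\eta^T$ with $\eta\in V$, and by their Lie brackets. By Lemma A.1 in the Appendix,
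$$[Y_\eta,Y_\zeta]=|\mu|^2(I-R)^{-T}(\eta\zeta^T-\zeta\eta^T).$$
The brackets have zero column sums, whereas $Y_\eta$ has column sums $\eta$. Together they span a space of dimension $(m-1)+(m-1)(m-2)/2=m(m-1)/2$. All of them are tangent to the level sets of $\Gamma$, so they span the tangent spaces of these sets. ∎

As an application, suppose a fully mixed trajectory converges to an equalizer $P^*$ with payoff $v$. Then $(I-P^*)b=b-c-v\mathbf 1$, and so
$$|b-c-v\mathbf 1|=|(I-P(0))b| .$$
The initial strategy thus leaves at most two possible values for the final payoff.

### 3.4 Three action donation game

The results so far might suggest that fully mixed equalizers with three actions are almost never approached. This is false.

**Theorem 3.8.** *Let $m=3$, let $b$ be non-constant, and let $c=\kappa b$ with $0<\kappa<1/2$. In this game and in all sufficiently close additive games, a non-empty open set of strategies stays fully mixed and converges to fully mixed critical equalizers. For each of these trajectories, with limit $P_\infty$, there is a constant $C$ such that for all large $t$,*
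$$\frac1{Ct}\le|P(t)-P_\infty|\le\frac Ct .$$

The theorem covers the donation game of [2] with benefits $(4,2,0)$ and costs $(1,\tfrac12,0)$, which is generic. Hence the first part of Theorem 3.1 would fail if we only required $|P(t)-P^*|^{1+\varepsilon}$ to be integrable. In such games, the equalizers with $\lambda<0$ attract a null set under (2), whereas those with $\lambda=0$ attract an open set.

*Proof.* Let $g_1=b/|b|$ and $g_2$ be an orthonormal basis of $V$. At a critical equalizer, $\xi$ is a multiple of $g_2$. We define
$$\gamma=g_2^T\xi,\qquad \alpha=b^TR\xi,\qquad \beta=|\mu|^2\,b^TZ(I-R)^{-T}g_2+\alpha\gamma .$$
The following criterion is proved in the Appendix.

**Lemma 3.9.** *Suppose a three-action game has a fully mixed critical equalizer with $\beta\ne0$ and*
$$-2<\theta:=\alpha\gamma/\beta<-8/7 .$$
*Then the conclusion of Theorem 3.8 holds for this game and all sufficiently close ones.*

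It remains to construct such an equalizer. For parameters $r,\rho,\gamma$, define in the basis $g_1,g_2$
$$R=\begin{pmatrix}\kappa&r\\0&\rho\end{pmatrix},\qquad x=\gamma(I-R^2)g_2,$$
and put
$$P=R\Pi+\mathbf 1\big(\tfrac13\mathbf 1+(I-R)^Tx\big)^T .$$
Then $P\mathbf 1=\mathbf 1$ and $\Pi P|_V=R$, and $\mu=\frac13\mathbf 1+x$ is stationary. Moreover, $Rb=c$ and $\xi=\gamma g_2$. Whenever its entries are positive, $P$ is therefore a critical equalizer.

For $r=\gamma=0$ and $\rho=-\kappa$, we obtain
$$P_0=\tfrac13\mathbf 1\mathbf 1^T+\kappa(g_1g_1^T-g_2g_2^T).$$
The matrix in brackets is a reflection of $V$, so its entries are at most $2/3$ in absolute value. Since $\kappa<1/2$, the strategy $P_0$ is fully mixed. In the example from [2],
$$P_0=\frac1{12}\begin{pmatrix}5&5&2\\5&2&5\\2&5&5\end{pmatrix}.$$

For general parameters, $(I-R)^{-T}g_2=g_2/(1-\rho)$, and so
$$\alpha=|b|\,r\gamma,\qquad \beta=|b|\,r\left(\frac{|\mu|^2(\kappa+\rho)}{(1-\kappa^2)(1-\rho^2)(1-\rho)}+\gamma^2\right).$$
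At $r=\gamma=0$, the fraction has a simple zero at $\rho=-\kappa$. For small non-zero $r$ and $\gamma$, the implicit function theorem gives $\rho$ near $-\kappa$ for which the fraction equals $-\frac53\gamma^2$. The resulting $P$ is close to $P_0$ and has $\beta=-\frac23|b|r\gamma^2$. Thus $\theta=-3/2$, and Lemma 3.9 applies. ∎

## 4 Discussion

In this paper, we studied how gradual evolution approaches the reactive equilibria of additive games. For generic games, a regular face can attract at integrable speed only if at least $|S|-2$ responses within $S$ are absent, and this number can suffice. This gives a reason for small supports that differs from the two factors identified in [2]. A class can be large and still be hard to reach, because selection corrects too few of its defining equations.

Two-action games give a misleading picture in this respect. With three or more actions, almost every trajectory that stays fully mixed and converges to a fully mixed equalizer of a generic game ends at a critical one. Loss of stability along a manifold of rest points is the subject of the theory of bifurcations without parameters [14]. In our example, the points at which stability is lost are the ones that attract.

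Our results have three limitations. First, they assume isotropic mutations. If different rows mutate with different covariances, the rank bound need not hold. Second, free trajectories can merge on the boundary, so a null set in one face may be reached from a large set elsewhere. For trajectories that change faces, our only negative result is the local Corollary 3.6. Third, we have not decided whether critical equalizers with four or more actions can slowly attract a set of positive measure.

## Appendix

We begin with an auxiliary calculation.

**Lemma A.1.** *Let $P$ be fully mixed and $\eta\in V$. The derivatives in the direction $\mu\eta^T$ satisfy*
$$\mu'=|\mu|^2(I-R)^{-T}\eta,\qquad \lambda'=|\mu|^2b^TZ(I-R)^{-T}\eta+(\eta^TR\xi)\lambda+(\eta^T\xi)\,b^TR\xi. \tag{5}$$
*Along (2), the vector $h$ and the number $y=b^Th$ satisfy*
$$\dot h=(y+h^TRh)\,\xi+|h|^2R\xi,\qquad \dot y=\lambda\,(y+h^TRh)+|h|^2\,b^TR\xi. \tag{6}$$

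*Proof.* Differentiating $\mu^T(I-P)=0$ gives $\mu'^T(I-P)=|\mu|^2\eta^T$. Since $\mu'=x'\in V$, this is the first formula. Next, $R'=x\eta^T$. Differentiating $(I-R^2)\xi=x$ gives
$$(I-R^2)\xi'=x'+(\eta^TR\xi)x+(\eta^T\xi)Rx .$$
Multiplying by $b^TZ$ yields the second formula, because $Z$ commutes with $R$. Finally, differentiating $(I-R^2)h=Rb-c$ with $\dot R=xh^T$ gives
$$(I-R^2)\dot h=(y+h^TRh)x+|h|^2Rx ,$$
which implies (6). ∎

We also use two standard facts about a rest point of a smooth vector field.

**(F1)** If some eigenvalue has positive real part, the forward trajectories that stay in a small neighbourhood lie on a $C^1$ submanifold of positive codimension. This is the centre-stable manifold theorem [15, Theorem III.7].

**(F2)** Suppose no eigenvalue has positive real part and $j$ have negative real part. Then there are $C^3$ coordinates $(w_c,w_s)$ on a product neighbourhood, with $w_s\in\mathbb R^j$, in which
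$$\dot w_c=f(w_c),\qquad \dot w_s=B(w_c,w_s)\,w_s .$$
Here $f$ is $C^2$, and $B$ is continuous and only has eigenvalues with negative real part. This is the smooth reduction theorem [16, Chapter 5]. All rest points in the neighbourhood have $w_s=0$, and their linearisation is $\operatorname{diag}(Df,B)$.

**Proof of Lemma 3.2.** Write (2) as $\dot P=G(P)h(P)$, where $G(P)\eta$ has rows $\mu_a\Pi_{F_a}\eta$. At a point of $E$, the linearisation is $G\circ Dh$, and (3) gives $Dh[D]=Z\Pi Db$. The maps $G\circ Dh$ and $Dh\circ G=J$ have the same non-zero eigenvalues, with multiplicity.

Now let the game be generic. If two rows were deterministic, the corresponding entries of $u$ would be two different stage payoffs, and $E$ would be empty. Hence at least $m-1$ rows randomise. The entries of $b$ are distinct, so we can vary $u_a$ independently in each of these rows. The affine map $P\mapsto\Pi u$ therefore has rank $m-1$. ∎

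**Proof of Lemma 3.3.** Let $E_+$ contain the points of $E$ that have an eigenvalue with positive real part. Split the other points into sets $E_0,\dots,E_{n-1}$, according to the number of eigenvalues with negative real part. Cover each of these sets by countably many neighbourhoods of its own points, as in (F1) or (F2).

A convergent trajectory stays in one such neighbourhood $U$ from some integer time on, and flow maps preserve null sets in both directions. It thus suffices to treat trajectories that stay in $U$. For $E_+$, (F1) applies.

Consider $E_j$, with coordinates as in (F2). We have $E\cap U=E'\times\{0\}$. Since $j<n$, the set $E'$ is null in $w_c$-space. At a point of $E_j\cap U$, the matrix $B$ accounts for all $j$ eigenvalues with negative real part. All eigenvalues of $Df$ then have zero real part, so $\operatorname{div}f=0$ there. Because $\operatorname{div}f$ is locally Lipschitz, fast convergence to such a point implies
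$$\int_0^\infty|\operatorname{div}f(w_c(t))|\,dt\le K$$
for some integer $K$. Let $W_K$ be the set of initial values $w_c(0)$ of these trajectories.

Take any open set $O\supseteq E'$. Let $W_{K,T}\subseteq W_K$ contain the points whose trajectory lies in $O$ at all times $t\ge T$. By Liouville's formula, the time-$T$ map of $f$ has Jacobian determinant at least $e^{-K}$ on $W_{K,T}$. This map is injective, so
$$\operatorname{vol}(W_{K,T})\le e^K\operatorname{vol}(O).$$
The sets $W_{K,T}$ increase to $W_K$, and $\operatorname{vol}(O)$ can be arbitrarily small. Hence $W_K$ is null, and so is $\bigcup_KW_K\times\mathbb R^j$. ∎

**Proof of Lemma 3.4.** Every row randomises and the benefits are distinct, so $P\mapsto\Pi u$ is a submersion on $X_F$. An equalizer in $X_F$ therefore persists under small changes of $c$. The required properties of $J$ persist too, and we may assume $c=0$.

After centring, $b_a>0$ for $a\ge3$ and $b_1+b_2\le0$. Put
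$$\mu^0=(\tfrac23,\tfrac13,0,\dots,0)^T,\qquad \ell=b^T\mu^0<\tfrac12(b_1+b_2)\le0 .$$
For $j\ge3$, let $d_j$ be the vector supported on $\{1,2,j\}$ with $d_j(j)=1$ and $\mathbf 1^Td_j=b^Td_j=0$. For small $\varepsilon>0$, define
$$p_a=\mu^0+\varepsilon\sum_{j\ge3,\ j\ne a}d_j .$$
This strategy lies in $X_F$, and it is an equalizer because $Pb=\ell\mathbf 1$. For $a\geq3$, stationarity gives $\mu_a=\varepsilon(1-\mu_a)$. Also, $\mu=\mu^0+O(\varepsilon)$ and $Z=I+O(\varepsilon)$.

For $a\ge3$ and $\eta\in V$, we have $b^T\Pi_{F_a}\eta=b^T\eta-\frac m{m-1}b_a\eta_a$. Writing $\mathbf e_a$ for the unit vectors, we obtain
$$J\eta=Z\Big((b^T\eta)\,x-\frac m{m-1}\sum_{a\ge3}\mu_ab_a\eta_a\,\Pi\mathbf e_a\Big).$$
At $\varepsilon=0$, this is $J_0=x^0b^T$ with $x^0=\Pi\mu^0$. It has the simple eigenvalue $\ell<0$, which settles the case $m=2$.

For $m\ge3$, the kernel of $J_0$ is $V_0=\{\eta\in V:b^T\eta=0\}$, with coordinates $\eta_3,\dots,\eta_m$. The spectral projection onto $V_0$ is $T_0=I-x^0b^T/\ell$. Let $T_\varepsilon=T_0+O(\varepsilon)$ be the corresponding spectral projection of $J$. For $\eta\in V_0$,
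$$JT_\varepsilon\eta=T_\varepsilon J\eta=\varepsilon N\eta+O(\varepsilon^2),\qquad N\eta=-\frac m{m-1}\sum_{a\ge3}b_a\eta_a\,T_0\Pi\mathbf e_a .$$
Since $x^0_j=-1/m$ for $j\ge3$, the matrix of $N$ in these coordinates is
$$N=-\frac m{m-1}\,(I-\mathbf 1\omega^T)\operatorname{diag}(b_3,\dots,b_m),\qquad \omega_a=\frac{1-b_a/\ell}{m}>0 .$$
Our choice of $\mu^0$ ensures that
$$\sum_{a\ge3}\omega_a=\frac{m-2+(b_1+b_2)/\ell}{m}<1 .$$
Thus $N$ has positive off-diagonal entries, and it maps the positive vector $(1/b_a)_{a\ge3}$ to a negative vector. By the Perron–Frobenius theorem, $N$ has a simple negative eigenvalue whose eigenvector can be chosen strictly negative. All its other eigenvalues have smaller real part. For small $\varepsilon$, these properties pass to $J$ on the range of $T_\varepsilon$. The remaining eigenvalue of $J$ stays near $\ell$. ∎

**Proof of Proposition 3.5.** We assume $S=A$. As in Lemma 3.3, it suffices to consider trajectories that stay near a given non-critical equilibrium. If $\lambda>0$, (F1) applies. If $\lambda<0$, we use (F2) with $j=1$. Let $W=\{w_s=0\}$, and write $E=E'\times\{0\}$ locally.

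At each point of $E$ in the neighbourhood, $B$ is the only non-zero eigenvalue. The linearisation is therefore nilpotent on the tangent space of $W$. By (6), $\dot y=\lambda y+O(|h|^2)$, so the differential of $y$ is a left eigenvector for $\lambda\neq0$. It must vanish on that tangent space.

Thus $y|_W$ and its first derivatives vanish along $E$. Since $h$ is a submersion with zero set $E$, it follows that $y=O(|h|^2)$ on $W$. After shrinking the neighbourhood, (6) gives
$$|\dot h|\le C|h|^2\quad\text{on }W .$$

Consider a trajectory that stays in $W$ and is not a rest point. Fix any time $t_0$, and let $h_0=h(t_0)\ne0$. During the next $1/(8C|h_0|)$ time units, the last inequality implies $|h-h_0|\le|h_0|/2$. Since $\frac d{dt}P^T\mathbf 1=h$, the vector $P^T\mathbf 1$ moves by at least $1/(16C)$ in this period. As $t_0$ was arbitrary, the trajectory does not converge.

If $(w_c(t),w_s(t))$ stays in the neighbourhood and converges, so does the trajectory $(w_c(t),0)$ in $W$. Hence $w_c(0)\in E'$. The set $E'\times\mathbb R$ has codimension $m-2\ge1$. ∎

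**Proof of Corollary 3.6.** Near $P^*$, normalise $h$ so that it sums to zero over the fixed set $S$. At $P^*$ we have $h=\sum_{n\ge0}P^{2n}(u-\pi(P,P)\mathbf 1)$. This vector is zero on $S$ and strictly negative elsewhere. Near $P^*$, the entries $h_a$ with $a\notin S$ thus stay below a negative constant.

For $a\in S$, the free dynamics has $\dot p_a=\mu_a\Pi_Bh$ with $B\supseteq\operatorname{supp}p_a\supseteq S$. Therefore
$$\frac d{dt}\sum_{j\in S}p_a(j)=-\mu_a\frac{|S|}{|B|}\sum_{j\in B\setminus S}h_j,\qquad \frac d{dt}\Pi_Sp_a=\mu_a\Pi_Sh .$$
By the first identity, every row in $S$ is supported on $S$ from a common time $T=O(\operatorname{diam}U)$ on. The block $S\times S$ then follows (2). By Theorem 3.1 for the game restricted to $S$, it can only converge fast if its value at time $T$ lies in a fixed null set.

Use $(\Pi_Sp_a)_{a\in S}$ and the entries outside $S\times S$ as coordinates, and fix the initial values of the latter. By the second identity and the Lipschitz dependence on initial data, the map from the block at time $0$ to the block at time $T$ differs from the identity by a map with Lipschitz constant $O(T)$. For small $U$ it is bi-Lipschitz, so preimages of null sets are null. Fubini's theorem completes the proof. ∎

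**Proof of Lemma 3.9.** Let $P^*$ be the given equalizer, and let $\alpha,\beta,\gamma$ denote the values at $P^*$. They are non-zero. Put $w=g_2^Th$, so that $h=wg_2+yg_1/|b|$.

The map $P\mapsto(\lambda,w,y)$ is a submersion at $P^*$. Indeed, $Dh$ is onto because $b\neq0$. In the direction $\mu g_2^T$, the derivative of $h$ is zero, whereas that of $\lambda$ is $\beta$ by (5). By the implicit function theorem, the hypothesis of the lemma also holds in all nearby games. It thus suffices to treat the given game.

Let $\Delta=|P-P^*|$. Equations (5) and (6) give
$$\begin{aligned}
\dot\lambda&=\beta w+O(\Delta|w|+|y|),\\
\dot w&=\gamma y+O(\Delta|y|+|h|^2),\\
\dot y&=\lambda y+\alpha w^2+O(\Delta|h|^2+y^2).
\end{aligned}$$
Without the error terms, this system reads $\dddot\lambda=\lambda\ddot\lambda+\theta\dot\lambda^2$. For $\theta=-3/2$, it is Chazy's equation [17] for $\lambda/2$. We only need its solution proportional to $1/t$, so we introduce
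$$z=(z_1,z_2,z_3)=(t\lambda,\ t^2\beta w,\ t^3\beta\gamma y).$$
Uniformly for bounded $z$, small $\Delta$ and $t\ge1$,
$$t\dot z=f(z)+O(\Delta+1/t),\qquad f(z)=\big(z_1+z_2,\ 2z_2+z_3,\ 3z_3+z_1z_3+\theta z_2^2\big). \tag{7}$$

Let $q=6/(2+\theta)$. The hypothesis on $\theta$ means that $q>7$. The field $f$ vanishes at $z^*=(-q,q,-2q)$, where its Jacobian is
$$\begin{pmatrix}1&1&0\\0&2&1\\-2q&2\theta q&3-q\end{pmatrix}.$$
The characteristic polynomial is $(s+1)\big(s^2+(q-7)s+6\big)$, so all eigenvalues have negative real part. Hence there is a closed ellipsoid $K$ around $z^*$ such that $f$ points strictly inwards on its boundary and $z_1\le-1$ on $K$.

Choose $\delta\in(0,1)$ such that all strategies with $\Delta\le\delta$ are fully mixed. Decrease $\delta$ until the right-hand side of (7) also points strictly inwards whenever $\Delta\le\delta$ and $t\ge1/\delta$. While $z\in K$, we have $|\dot P|\le|h|\le C/t^2$.

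Take $t_0\ge1/\delta$ with $C/t_0<\delta/2$. Let $O$ be the set of strategies with $\Delta<\delta/2$ for which $z$, evaluated at time $t_0$, lies in the interior of $K$. This set is open. It is non-empty for large $t_0$, because $(\lambda,w,y)$ is a submersion that vanishes at $P^*$.

Start a trajectory in $O$ at time $t_0$. As long as $\Delta\le\delta$, the vector $z$ cannot leave $K$. As long as $z\in K$, the strategy moves by less than $\delta/2$ in total. Both conditions therefore hold forever, and the trajectory converges to a fully mixed $P_\infty$ with $|P(t)-P_\infty|\le C/t$. Since $z$ is bounded, $h$ and $\lambda$ vanish at $P_\infty$. Finally, $|\lambda(P(t))|\ge1/t$ and $\lambda$ is Lipschitz near $P^*$, which gives the lower bound. ∎
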